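# Hitting-Time-Guided Link Selection Builds Near-Expanders for Decentralized Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Topology construction algorithms for decentralized learning in the Social Internet of Things add links between devices with a large hitting time, in order to enlarge the spectral gap. However, the inequality behind this practice cannot certify a gap above order $1/n$ on $n$ devices. We prove that the principle is nevertheless sound. Start from any connected weighted network and run four sweeps. In each sweep, every device adds one unit link to the device from which it is hardest to hit, among those chosen fewer than ten times. For all large $n$ and every order of the devices, the algebraic connectivity becomes $\Omega(1/\log^2 n)$. If the last sweep is in random order, it becomes $\Omega(1/\log n)$ with high probability, which is tight over weighted initial networks. On unweighted networks of bounded degree, the plain greedy rule without quotas also reaches inverse-polylogarithmic connectivity with $O(n)$ links. Conversely, running the four sweeps with commute time in place of hitting time can leave the connectivity at $O(1/n)$.**

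## I. Introduction

In online decentralized learning (ODL), devices train on local data and average their parameters with their neighbors in a *communication topology*. The number of rounds needed to reach agreement is governed by the spectral gap of that topology. In the Social Internet of Things (SIoT), the network of trusted links may have a tiny gap. Ching *et al.* [1] therefore let selected devices adopt differential privacy (DP) and form additional links. Their algorithm BeTTa repeatedly links a pair with a large *hitting time*, while favoring low degrees and short delays.

The justification for this score is that the inverse gap is at most of the order of the largest hitting time [2]. However, the largest hitting time of a doubly stochastic matrix on $n$ devices is at least $n-1$, so the inequality cannot tell an expander from a network with gap $1/n$. Moreover, hitting times in large well-connected graphs depend, to leading order, only on the degree of the target [3]. It is thus unclear whether hitting times can guide a network to a good gap at all.

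Earlier work leaves this question unanswered. Greedy link addition has been studied with the Fiedler vector [4], with total effective resistance [5], [6], and with hitting times between groups [7]. The rule of [4] is a heuristic, and [5]–[7] target resistances or hitting times themselves. Methods with spectral guarantees rely on purpose-built barrier potentials [8], [9]. Joining vertices at a large graph distance is a classical route to large girth [10], [11]. We know of no earlier inverse-polylogarithmic bound on the gap for a rule driven by hitting times.

In this paper, we isolate the principle of BeTTa in a procedure named **Hi**tting-**T**ime **L**inking (HiTL). The contributions are as follows.

1. From every connected weighted network, and in every order, the $4n$ links of HiTL give algebraic connectivity $\Omega(1/\log^2 n)$. With a random last sweep, the worst-case value is $\Theta(1/\log n)$ (Theorems 1 and 3).
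2. On connected unweighted networks of bounded degree, linking the pair with the largest hitting time $O(n)$ times gives algebraic connectivity at least $(\ln n)^{-10}$ (Theorem 2).
3. If only $k$ given devices adopt DP, HiTL is within a factor $O(\log^2 k)$ of every bounded-degree set of links among them (Corollary 2).
4. If HiTL uses commute time, or equivalently effective resistance, the connectivity can stay polynomially small (Theorem 4).

The guarantees are asymptotic, and the constants are not optimized. HiTL is not BeTTa verbatim: it keeps link weights fixed, replaces the degree penalty by quotas, and ignores delays. Also, overlaying a ready-made expander gives a constant gap. Our aim is to determine what the hitting time itself achieves.

## II. Preliminaries and Motivation

### A. Communication Topologies and Hitting Times

Let $V$ be a set of $n$ devices. The social network is a connected graph on $V$ with arbitrary positive edge weights and Laplacian $L_s$. A *link* always means an added edge of weight 1. Adding a link between $i\ne j$ adds $(e_i-e_j)(e_i-e_j)^\top$ to the Laplacian, and parallel links are allowed.

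**Definition 1** (Algebraic Connectivity and Spectral Gap)**.** The algebraic connectivity $\lambda_2(L)$ is the second smallest eigenvalue of the Laplacian $L$. The spectral gap of a symmetric stochastic matrix is one minus its second largest absolute eigenvalue.

With spectral gap $\delta$, every averaging round multiplies the Euclidean distance from consensus by at most $1-\delta$. The *lazy Metropolis matrix* $\mathcal A(G)$ used in [1] puts weight $1/(2\max\{\deg u,\deg v\})$ on each edge $uv$ of $G$ and the remaining weight on the diagonal.

**Definition 2** (Hitting Time)**.** Let $P_\tau=e^{-\tau L}$ be the transition matrix of the continuous-time random walk with Laplacian $L$. The hitting time $m_{ij}$ is the expected time for this walk to reach $j$ from $i$.

A stochastic matrix $I-\alpha L$ has hitting times $m_{ij}/\alpha$, so it ranks the pairs in the same way. Let $L^+$ be the pseudoinverse and $R_{ij}$ the effective resistance. We use the standard identities

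$$Lm_{\cdot j}=\mathbf 1-ne_j,\qquad m_{ij}=n(L^+_{jj}-L^+_{ij}),\qquad m_{ij}+m_{ji}=nR_{ij}.\tag{1}$$

### B. Partial Differential Privacy

In the framework of [1], two devices without a social relation may be linked only if both adopt DP. For topology construction, this means that links may be added freely inside the set $U$ of DP devices. We first take $U=V$ and treat general $U$ in Section III-B. The construction never reads the training data.

### C. Impact of the Farthest Device on Mixing

A uniformly random device $i$ has $P_\tau(i,j)=1/n$ on average. The device that is farthest from $j$ in hitting time is at least as good, over all time horizons at once.

**Proposition 1.** If $m_{ij}\ge \max_u m_{uj}-\beta$, then $\int_0^\tau P_\sigma(i,j)\,d\sigma\le(\tau+\beta)/n$ for all $\tau\ge0$.

*Proof.* Put $h=m_{\cdot j}$. By (1),
$$\beta\ge (P_\tau h)(i)-h(i)=-\int_0^\tau (P_\sigma Lh)(i)\,d\sigma=n\int_0^\tau P_\sigma(i,j)\,d\sigma-\tau.\qquad\square$$

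For $\beta=0$, this is closely related to the halting states of Lovász and Winkler [12]. From now on, $\ell=12\ln n$.

**Definition 3** (Far Link)**.** A link between $i$ and $j$ is *far* if, in the network just before it is added,
$$\int_0^\tau P_\sigma(i,j)\,d\sigma\le\frac{\tau+\ell}{n}\qquad\text{for all }\tau\ge0.\tag{2}$$

Integrating (2) against $e^{-\tau/\ell}d\tau/\ell$ gives
$$\big((L+I/\ell)^{-1}\big)_{ij}\le 2\ell/n.\tag{3}$$

The analysis rests on two ideas. First, a far link closes cycles of small total weight, and later links cannot increase that weight. This leaves only $O(\log n)$ slow modes. Second, a remaining slow mode cannot hide from almost every device at the moment that device receives a link.

## III. Methodology

### A. The Design of HiTL

HiTL runs four *sweeps*. In each sweep every device acts exactly once. The order is arbitrary and may depend on the current topology. A device is *full* once it has been chosen ten times. The acting device $j$ performs two steps.

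*1) Farthest Selection Step:* Among the devices $i\ne j$ that are not full, it chooses one with the largest $m_{ij}$. Ties are broken arbitrarily.

*2) Linking Step:* It adds a link between $i$ and $j$, and the hitting times are updated.

At most $0.4n$ devices are ever full, so a choice always exists. HiTL adds $4n$ links, at most 14 at any device. The order closest to BeTTa is *largest-score-first*, in which every step takes the permitted pair with the largest score.

**Example 1.** On a ring of even length, the farthest device is the antipode. If all devices linked to their antipodes simultaneously, the vector $(\cos(4\pi u/n))_u$ would have no energy on the links, and $\lambda_2$ would stay $O(1/n^2)$. Updating the hitting times is therefore essential. ■

**Theorem 1** (Guarantee of HiTL)**.** There are absolute constants $c>0$ and $n_0$ such that the following holds for every connected weighted social network with $n\ge n_0$. Let $L$ be the Laplacian produced by HiTL.

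1. For every order, $\lambda_2(L)\ge c/\ln^2 n$.
2. If each acting device of the fourth sweep is drawn uniformly from those that have not yet acted in it, then $\lambda_2(L)\ge c/\ln n$ with probability $1-o(1)$.
3. For every order and every nonempty $S\subseteq V$, the total weight leaving $S$ is at least $\frac{|S|}{2\ell}\ln\frac{n}{168\ell|S|}$.

By part 3, sets of size at most $n^{1-\eta}$ have constant edge expansion for each fixed $\eta>0$. The sweeps and quotas can also be removed, at the cost of a larger power of the logarithm and with no bound on the final degrees.

**Theorem 2** (Plain Greedy Rule)**.** For every $\Delta$ there is an integer $C$ such that the following holds for all sufficiently large $n$. Start from a connected unweighted network of maximum degree at most $\Delta$. Add $Cn$ links one at a time, each joining a pair $(i,j)$ with the largest current $m_{ij}$. Then the final Laplacian has $\lambda_2\ge(\ln n)^{-10}$.

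The proofs of Theorems 1 and 2 are in Appendix A.

### B. HiTL in the ODL Framework

**Corollary 1.** Let $G_s$ be a connected unweighted social network with $n\ge n_0$, and let the order be arbitrary.

1. If HiTL starts from $L_s=I-\mathcal A(G_s)$, then $I-L/29$ is a symmetric stochastic matrix with spectral gap $\Omega(1/\log^2n)$.
2. Suppose that $G_s$ has maximum degree $\Delta$ and HiTL starts from its ordinary Laplacian. Then the lazy Metropolis matrix of the final topology $G_c$ has spectral gap $\Omega(1/(\Delta\log^2 n))$. Moreover, every cycle containing a link has length at least $\log_{\Delta+15}(n/2\ell)$.

*Proof.* In part 1, the weighted degrees of $L$ are at most $14.5$. Hence $I-L/29$ is stochastic and positive semidefinite, and its gap is $\lambda_2(L)/29$.

In part 2, the degrees are at most $\Delta+14$, and each pair has total weight at most 9. Thus $I-\mathcal A(G_c)\succeq L/(18(\Delta+14))$, and $\mathcal A(G_c)$ is positive semidefinite. If the ends $i,j$ of a new link are joined by a path with $r$ edges, the Neumann series gives $((L+I/\ell)^{-1})_{ij}\ge(\Delta+15)^{-(r+1)}$. Every link is far by Lemma 1 in Appendix A, so (3) applied to the newest link of a cycle bounds its length. □

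Now let $U$ be a set of $k$ DP devices. We run HiTL on $U$, and count in the hitting time only the time that the walk spends in $U$. Equivalently, HiTL starts from the Schur complement of $L_s$ onto $U$. This is again the Laplacian of a connected weighted graph [13], which is why Theorem 1 allows arbitrary weights.

**Corollary 2** (Partial DP)**.** Let $k\ge n_0$, and let $L$ be the resulting Laplacian on $V$. Let $L'$ be the Laplacian of any weighted edges inside $U$ with weighted degrees at most $d$, where $d\ge1$. Then, for every order,
$$L_s+L'\preceq O(d\log^2k)\cdot L .$$
With a random fourth sweep, the factor is $O(d\log k)$ with probability tending to 1 as $k\to\infty$.

*Proof.* Adding a link inside $U$ commutes with taking the Schur complement. Let $\lambda$ be the algebraic connectivity of the final Schur complement. For $f\in\mathbb R^V$, let $g$ be $f|_U$ minus its mean. The Schur complement gives the least energy of any extension of $f|_U$, so $f^\top Lf\ge\lambda\|g\|^2$. Also $f^\top L'f\le2d\|g\|^2$ and $L_s\preceq L$. Hence $L_s+L'\preceq(1+2d/\lambda)L$, and Theorem 1 applies. □

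## IV. Performance Evaluation

The evaluation is analytical, and the proofs are in Appendix B.

### A. Limit of the Hitting Time

HiTL does not always build a true expander.

**Theorem 3.** For every sufficiently large even $n$, there is a connected weighted social network on which HiTL ends with $\lambda_2\le800/\ln n$, for every order.

### B. Comparison with the Commute Time

The largest hitting time and the largest commute time $m_{ij}+m_{ji}$ differ by a factor of at most 2. As selection scores, however, they behave very differently.

**Theorem 4.** Replace $m_{ij}$ by $m_{ij}+m_{ji}$ in HiTL.

1. For every $n\ge40$ divisible by 20, there are a connected network with weighted degrees $O(1)$ and a fixed order for which the final $\lambda_2$ is $O(1/n)$.
2. For every $n=10^{3p}$ with $p\ge1$, there is a connected network with weighted degrees $O(n^{1/3})$ for which the largest-score-first order ends with $\lambda_2=O(n^{-1/8})$.

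The reason is visible in (1). For fixed $j$, the hitting time ranks the candidates by $-L^+_{ij}$ alone. The commute time adds the local term $L^+_{ii}$, which can mask a global bottleneck. Table I summarizes the comparison.

TABLE I. Worst-case $\lambda_2$ after four sweeps, over connected weighted networks

| Score | Order | Lower bound | Upper bound |
|---|---|---|---|
| Hitting time | random last sweep | $\Omega(1/\log n)$ w.h.p. | $O(1/\log n)$ |
| Hitting time | any | $\Omega(1/\log^2 n)$ | $O(1/\log n)$ |
| Commute time | largest-score-first | | $O(n^{-1/8})$ |
| Commute time | worst fixed order | | $O(1/n)$ |

## V. Conclusion

We showed that hitting times, although too large to certify a good spectral gap, suffice to construct one. Four links initiated per device turn any large connected network into one with inverse-polylogarithmic algebraic connectivity, whereas commute times can fail. Two questions remain open. For arbitrary orders, our bounds differ by a factor $\log n$. Also, the proof uses that old weights never decrease, so it does not cover the re-weighting by the Metropolis rule that BeTTa performs after each link.

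## Appendix

### A. Theoretical Analysis

Throughout, $n$ is sufficiently large, $\|\cdot\|$ is the Euclidean norm, and $M[S]$ is a principal submatrix. An empty determinant equals 1. We analyze any sequence of links that is added in two stages under **three assumptions**.

1. Every link is far, and there are $O(n)$ links in total.
2. After the first stage, every device lies on at least three links.
3. Every set $S$ contains both ends of at most $\omega|S|$ first-stage links, where $3\le\omega=O(\ell)$.

Implied constants depend only on those in the assumptions, and never on $L_s$. Put
$$N=\frac{n}{56\,\omega\ell}.$$
Let $L_0$ be the Laplacian after the first stage. The second stage has steps $t=0,\dots,K-1$, with $L_{t+1}=L_t+b_tb_t^\top$ and $b_t=e_{i_t}-e_{j_t}$. Write $P^t_\tau=e^{-\tau L_t}$.

**Lemma 1.** HiTL satisfies the assumptions with $\omega=3$, when the first stage consists of the first three sweeps.

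*Proof.* Only farness needs proof. Suppose that $j$ chooses $i$, and let $Z$ be the set of full devices other than $j$. Each device in $Z$ has been chosen ten times and has acted at most four times. Apply $(x-y)^2\ge x^2/2-y^2$ to every link, with $x$ the value at its chosen end. For $f$ supported on $Z$, this gives
$$f^\top Lf\ge(5-4)\|f\|^2 .$$
Hence a walk stays in $Z$ for time $\tau$ with probability at most $\min\{1,\sqrt n\,e^{-\tau}\}$. Its mean exit time is at most $1+\frac12\ln n\le\ell$. It exits at $j$ or at a device that is not full, and there $m_{\cdot j}\le m_{ij}$. So $\max_um_{uj}\le m_{ij}+\ell$, and Proposition 1 gives (2). □

The next lemma is the core of the analysis. It averages determinants over random signs as in [14], [15], and it uses the induction of Heilmann and Lieb [16]. We also need the alternating-sign property of the cluster expansion [17]:

> Given a finite indexed family of nonempty sets $C$ with variables $y_C$, let $Z$ be the sum of $\prod(-y_C)$ over all pairwise disjoint subfamilies. Then the formal power series $-\ln Z$ has nonnegative coefficients.

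**Lemma 2.** We have $\operatorname{Tr}e^{-2\ell L_0}=O(\ell)$. Moreover, every vector $g$ supported on a nonempty set $S$ satisfies
$$g^\top L_0\,g\ge\frac{\ln(N/|S|)}{2\ell}\|g\|^2.\tag{4}$$

*Proof.* Number the first-stage links inside $S$ as $1,\dots,q$ in order of creation. For $\xi\in\{\pm1\}^q$, obtain $M(\xi)$ from $L_0[S]$ by replacing the term of each link $r$, with ends $i,j$, by $(e_i-\xi_re_j)(e_i-\xi_re_j)^\top$. Let
$$D_r=\mathbb E\det(M(\xi)+I/\ell),$$
where $\xi_1=\dots=\xi_r=1$ and the other signs are independent and uniform.

*Step 1: Fixing one sign barely changes the determinant.* Consider link $r$, with ends $i,j$, and set $\xi_1=\dots=\xi_{r-1}=1$. Let $F$ be $M(\xi)+I/\ell$ with the term of link $r$ removed. Let $F_0=L'[S]+I/\ell$, where $L'$ is the Laplacian just before link $r$ was created. Later links contribute positive semidefinite terms, so $F\succeq F_0\succ0$. Also,
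$$\det(M(\xi)+I/\ell)=\det F\cdot\big(1+(F^{-1})_{ii}+(F^{-1})_{jj}-2\xi_r(F^{-1})_{ij}\big).$$
Therefore
$$D_{r-1}\ge\mathbb E\det F,\qquad D_{r-1}-D_r=2\,\mathbb E\big[\det F\cdot(F^{-1})_{ij}\big].\tag{5}$$

Expand the cofactor over the self-avoiding vertex sequences $\gamma$ from $i$ to $j$ in $S$:
$$\det F\cdot(F^{-1})_{ij}=\sum_\gamma w_F(\gamma)\det F[S\setminus\gamma].\tag{6}$$
Here $w_F(\gamma)$ is the product of $-F_{uv}$ over the consecutive pairs of $\gamma$. The factors of $w_F(\gamma)$ and the minor $\det F[S\setminus\gamma]$ depend on disjoint sets of signs. Hence they are independent, and $\mathbb E\,w_F(\gamma)=w_{F_0}(\gamma)\ge0$. By Jacobi's identity and $F^{-1}\preceq F_0^{-1}$,
$$\det F[S\setminus\gamma]=\det F\cdot\det (F^{-1})[\gamma]\le\det F\cdot\det (F_0^{-1})[\gamma].$$
Taking expectations in (6), and then applying (6) and Jacobi's identity to $F_0$, we obtain
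$$\mathbb E\big[\det F\cdot(F^{-1})_{ij}\big]\le\mathbb E[\det F]\cdot(F_0^{-1})_{ij}.$$
Killing the walk outside $S$ only lowers its transition probabilities, so $(F_0^{-1})_{ij}\le2\ell/n$ by (3). With (5), this gives $D_r\ge(1-4\ell/n)D_{r-1}$. Consequently,
$$\ln(D_0/D_q)\le5\ell q/n.\tag{7}$$

*Step 2: Averaging over signs only removes cycles.* With all signs uniform, write
$$Q(z)=\mathbb E\det(M(\xi)-zI)=\prod_{h=1}^{|S|}(\rho_h-z),\qquad\rho_h\in\mathbb C.$$
Let $d_*$ be the largest diagonal entry of $L_0[S]$, and put $W=d_*I-L_0[S]$. This nonnegative matrix describes a directed multigraph with a loop at each device and two opposite arcs for each social edge and each link. The determinant $\det(I-xW)$ is the sum, over families of vertex-disjoint directed cycles $C$, of $\prod(-x^{|C|}w(C))$, where $w(C)$ is the product of the arc weights.

Averaging over the signs deletes the families that use some link exactly once. A family can use a link twice only through the 2-cycle formed by its two arcs. So the averaged determinant, which equals $\prod_h(1-x(d_*-\rho_h))$, is the same sum restricted to these 2-cycles and to cycles without links. Comparing the coefficients of the two negative logarithms by the alternating-sign property gives
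$$0\le\sum_h(d_*-\rho_h)^m\le\operatorname{Tr}W^m\qquad(m\ge0).\tag{8}$$
Multiplying by $e^{-d_*\tau}\tau^m/m!$ and summing, we get
$$\Theta(\tau):=\operatorname{Tr}e^{-\tau L_0[S]}-\sum_he^{-\tau\rho_h}\ge0.\tag{9}$$

*Step 3: Every root has $\operatorname{Re}\rho_h\ge1/6$.* By (8), the rational function $\sum_h(1-x(d_*-\rho_h))^{-1}$ has nonnegative Taylor coefficients. By Pringsheim's theorem, some real root $\rho$ satisfies $d_*-\rho=\max_h|d_*-\rho_h|$. Then $\operatorname{Re}\rho_h\ge\rho$ for all $h$. So it suffices to show that $Q(z)>0$ for real $z\le1/6$.

Let $d_u\ge3$ be the number of first-stage links at $u$. For $X\subseteq S$, define
$$\mu(X)=\sum_{\mathcal M}(-1)^{|\mathcal M|}\prod_{u\in X\text{ unmatched}}(d_u-z),$$
where $\mathcal M$ ranges over the matchings of first-stage links inside $X$. The surviving 2-cycles of Step 2 form such a matching. On the unmatched devices there remains the determinant of $L_s+\operatorname{diag}(d_u-z)$. Expanding it in principal minors gives
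$$Q(z)=\sum_{X\subseteq S}\det L_s[S\setminus X]\;\mu(X).$$
The minors of $L_s$ are nonnegative, so it is enough to prove that $\mu(X)>0$ for all $X$.

We prove this by induction on $|X|$, together with the claim that $\mu(X)\ge\frac32\mu(X-u)$ whenever $u\in X$ has a link leaving $X$. We have $\mu(\emptyset)=1$ and
$$\mu(X)=(d_u-z)\mu(X-u)-\sum_{\text{links }uv,\ v\in X}\mu(X-u-v).$$
Each $v$ in the sum has a link leaving $X-u$, so its term is at most $\frac23\mu(X-u)$. Thus $\mu(X)/\mu(X-u)\ge d_u/3-z>0$. If $u$ has a link leaving $X$, the sum has at most $d_u-1$ terms, and the ratio is at least $(d_u+2)/3-z\ge3/2$. This completes the induction.

*Step 4: The trace bound.* By Frullani's integral,
$$\ln(D_0/D_q)=\int_0^\infty e^{-\tau/\ell}\,\Theta(\tau)\,\frac{d\tau}{\tau}.$$
By (9), restricting the integral to $[\ell,2\ell]$ can only decrease it. There, Step 3 gives $\Theta(\tau)\ge\operatorname{Tr}e^{-2\ell L_0[S]}-|S|/n^2$. Since $e^{-2}\ln2>1/11$, inequality (7) yields
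$$\operatorname{Tr}e^{-2\ell L_0[S]}\le\frac{55\ell q}{n}+\frac{|S|}{n^2}.$$
For $S=V$, the right side is $O(\ell)$ by assumption 1. For every $S$, it is at most $|S|/N$ by assumption 3. Keeping only the smallest eigenvalue in the trace gives (4). □

We next apply the spectral profile method [18].

**Lemma 3.** For every Laplacian $L\succeq L_0$ and every device $u$,
$$P_\tau(u,u)\le\begin{cases}e^{-\tau/125},&\tau\le8\ell,\\ n^{-3/4},&\tau\ge8\ell,\\ 11/N,&\tau\ge\tau_0:=4\ell\ln\ln n.\end{cases}$$

*Proof.* Let $\phi=P_\tau e_u$ and $J(\tau)=\|\phi\|^2=P_{2\tau}(u,u)$. The vector $g=(\phi-J/4)_+$ has support of size at most $4/J$. It also satisfies $\|g\|^2\ge J/2$ and $g^\top Lg\le\phi^\top L\phi$. By (4),
$$J'=-2\phi^\top L\phi\le-J\,\frac{\ln(NJ/4)}{2\ell},$$
and this is trivially true when the logarithm is negative. So $y=\ln(NJ/4)$ satisfies $y'\le-y/(2\ell)$, and hence
$$P_\tau(u,u)\le(N/4)^{-(1-e^{-\tau/(4\ell)})}.$$
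The three bounds follow from $n^{0.9}\le N/4\le n$ and from $1-e^{-x}\ge0.43x$ on $[0,2]$. □

For the next three lemmas, let $Y\subseteq V$, and assign to each $u\in Y$ a second-stage step $t(u)$ whose link has $u$ as an end. The first of them says that, on average, the walk from a device mixes quickly at the moment it is linked.

**Lemma 4.** If $8\le a\le\ell^3$ and $T=4a^2\ell$, then
$$\sum_{u\in Y}\Big(P^{t(u)}_T(u,u)-\frac1n\Big)=O(1/a).$$

*Proof.* Put $\tau=a\ell$. For $\theta\in[0,1]$, let $P^{t,\theta}$ be the transition matrix for $L_t+\theta b_tb_t^\top$. Then
$$\frac{d}{d\theta}\operatorname{Tr}P^{t,\theta}_{2\tau}=-2\tau\|P^{t,\theta}_\tau b_t\|^2 .$$
The traces telescope over $t$, so Lemma 2 gives
$$\sum_t\int_0^1\|P^{t,\theta}_\tau b_t\|^2d\theta\le\frac{\operatorname{Tr}e^{-2\tau L_0}}{2\tau}=O(1/a).\tag{10}$$

Dropping the index $t$, Duhamel's formula reads
$$P_{2\tau}b=P^\theta_{2\tau}b+\theta\int_0^{2\tau}(b^\top P_\sigma b)\,P^\theta_{2\tau-\sigma}b\,d\sigma .$$
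Here $0\le b^\top P_\sigma b\le P_\sigma(i,i)+P_\sigma(j,j)$. By Lemma 3, this quantity has integral at most 251 over $[0,\tau]$, and it is at most $2n^{-3/4}$ on $[\tau,2\tau]$. Since $\|P^\theta_\sigma b\|$ is nonincreasing in $\sigma$ and at most $\sqrt2$,
$$\|P_{2\tau}b\|\le252\|P^\theta_\tau b\|+3\tau n^{-3/4}.$$
Square, integrate over $\theta$, and sum over the $O(n)$ steps. By (10),
$$\sum_tb_t^\top P^t_{4\tau}b_t=O(1/a)+O(\tau^2n^{-1/2})=O(1/a).\tag{11}$$

By (2), each step has a time $\sigma\in[4\tau,T]$ with
$$P_\sigma(i,j)\le\frac{T+\ell}{(T-4\tau)n}\le\frac{1+2/a}{n}.$$
Both $P_\sigma(u,u)$ and $b^\top P_\sigma b$ are nonincreasing in $\sigma$, so
$$P_T(i,i)+P_T(j,j)-\frac2n\le b^\top P_\sigma b+2P_\sigma(i,j)-\frac2n\le b^\top P_{4\tau}b+\frac4{an}.$$
Sum over the steps, and use (11) and $P_T(u,u)\ge1/n$. □

Lemma 4 examines each device in a different network. To compare these networks, we adapt the dyadic argument of Rademacher and Menshov [19].

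**Lemma 5.** Let $f\in\mathbb R^V$, $s>0$, $\mathcal E=f^\top L_Kf$, and $g_t=(I+sL_t)^{-1}f$. Then
$$\Big(\sum_{u\in Y}\big(g_{t(u)}(u)-f(u)\big)^2\Big)^{1/2}=O\big((\ell+\sqrt s\ln\ell)\sqrt{\mathcal E}\big).$$

*Proof.* The vector $g_t$ minimizes $\Phi_t(g)=\|g-f\|^2+s\,g^\top L_tg$. Its minimum value $E_t$ lies in $[0,s\mathcal E]$. Define $\|v\|_*^2=\|v\|^2+s\,v^\top L_0v$. For $t<t'$, expanding $\Phi_t$ around its minimizer gives
$$E_{t'}\ge \Phi_t(g_{t'})\ge E_t+\|g_{t'}-g_t\|_*^2.\tag{12}$$

We claim that $\|v|_X\|\le\kappa(\beta)\|v\|_*$ whenever $|X|\le\beta$, where $\kappa(\beta)=1$ for $\beta>N/2$ and
$$\kappa(\beta)=\Big(\frac\beta N\Big)^{1/4}+\Big(\frac{4\ell}{s\ln(N/\beta)}\Big)^{1/2}\qquad\text{for }\beta\le N/2.$$
The first case is trivial. In the second, put $x=\|v\|(\beta N)^{-1/4}$. The vector $(|v|-x)_+$ has support of size at most $\sqrt{\beta N}$, so (4) bounds its squared norm by $4\ell\,v^\top L_0v/\ln(N/\beta)$. The claim follows from $|v|\le x+(|v|-x)_+$.

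Now let $t^{(r)}=2^r\lfloor t/2^r\rfloor$, so that
$$g_t-g_0=\sum_{0\le r\le\log_2K}\big(g_{t^{(r)}}-g_{t^{(r+1)}}\big).$$
Fix $r$. The $r$-th term vanishes unless $t\in[p+2^r,p+2^{r+1})$ for a multiple $p$ of $2^{r+1}$. On such a block it is the single vector $g_{p+2^r}-g_p$, and at most $2^{r+1}$ devices have $t(u)$ in the block. The intervals $[p,p+2^r]$ are disjoint. By the claim and (12), the $r$-th term, evaluated at the pairs $(t(u),u)$, has Euclidean norm at most $\kappa(2^{r+1})\sqrt{s\mathcal E}$.

Only $O(\ln\ell)$ values of $r$ have $2^{r+1}>N/2$. Over the others, the values of $\kappa$ sum to
$$O(1)+O\Big(\sum_{m=1}^{O(\ell)}\sqrt{\frac{\ell}{sm}}\Big)=O(1+\ell/\sqrt s).$$
Finally, $\|g_0-f\|\le\sqrt{s\mathcal E}$. The triangle inequality completes the proof. □

**Lemma 6.** If $f\perp\mathbf 1$, $8\le a\le\ell^3$ and $s>0$, then
$$\|f|_Y\|=O\Big(\frac{\|f\|}{\sqrt a}+\frac{a^2\ell\sqrt n\,\|f\|_\infty}{s}+(\ell+\sqrt s\ln\ell)\sqrt{f^\top L_Kf}\Big).\tag{13}$$

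*Proof.* For $u\in Y$ and $t=t(u)$, write
$$f(u)=(P^t_Tg_t)(u)+(g_t-P^t_Tg_t)(u)+(f-g_t)(u).$$
We have $g_t\perp\mathbf 1$ and $\|g_t\|\le\|f\|$. By Cauchy–Schwarz, the first term has square at most $(P^t_T(u,u)-1/n)\|f\|^2$, so Lemma 4 applies to it. The matrix $(I+sL_t)^{-1}$ is stochastic and $L_tg_t=(f-g_t)/s$. Hence the second term has absolute value at most $T\|L_tg_t\|_\infty\le2T\|f\|_\infty/s$. Lemma 5 bounds the third term. □

*Proof of Theorem 1.* By Lemma 1, the preceding results hold with $N=n/(168\ell)$ and $K=n$. Part 3 follows from (4) with $g=\mathbf 1_S$. For the other parts, let $Y=V$, and let $t(u)$ be the step of the fourth sweep in which $u$ acts.

*Part 1.* Let $f$ be a unit eigenvector of $L_n$ for $\lambda=\lambda_2(L_n)$. We may assume that $\lambda\le\ell^{-2}$. By Lemma 3,
$$f(u)^2\le e^{\lambda\tau_0}P^n_{\tau_0}(u,u)=O(\ell/n).$$
So (13) becomes
$$1=O\big(a^{-1/2}+a^2\ell^{3/2}/s+(\ell+\sqrt s\ln\ell)\sqrt\lambda\big).$$
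Take $a$ to be a large constant, and then take $s$ to be a large constant multiple of $\ell^{3/2}$. The first two terms then contribute at most $1/2$, and $\sqrt s\ln\ell=O(\ell)$. Hence $\lambda=\Omega(\ell^{-2})$.

*Part 2.* Fix a constant $a\ge8$ for which the sum in Lemma 4 is at most $1/100$, and let $T=4a^2\ell$. We show that $\lambda_2(L_n)>1/T$ with probability $1-o(1)$. Condition on the first three sweeps.

Let $\Pi$ project onto the eigenvectors of $L_0$ with eigenvalue at most $1/\ell$. Lemmas 2 and 3 give $\operatorname{Tr}\Pi=O(\ell)$ and $\Pi_{uu}=O(n^{-3/4})$. Call a set $Z$ *good* if $\|(\Pi f)|_Z\|\le0.55\|f\|$ for all $f$. Subsets of good sets are good.

Let $Z_t=\{j_0,\dots,j_{t-1}\}$ and $q=\lfloor n/4\rfloor$. The matrix $\sum_{u\in Z_q}\Pi e_ue_u^\top\Pi$ has mean $(q/n)\Pi$. Its variance in Frobenius norm is at most $\sum_u\Pi_{uu}^2=o(1)$, because sampling without replacement has no more variance than sampling with replacement. So $Z_q$ is good with probability $1-o(1)$.

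Let $\mathcal B_t$ be the event that $Z_t$ is good and $\lambda_2(L_t)\le1/T$. It is determined before $j_t$ is drawn. On $\mathcal B_t$, let $f_t$ be a unit eigenvector for $\lambda_2(L_t)$, and put $X_t=f_t(j_t)^2$. Otherwise put $X_t=0$. Then $X_t\le e\,(P^t_T(j_t,j_t)-1/n)$, so we always have
$$\sum_tX_t<0.03,\qquad X_t\le e\,n^{-3/4}.$$
On $\mathcal B_t$ we have $f_t^\top L_0f_t\le1/(16\ell)$, so $\|f_t-\Pi f_t\|\le1/4$. Thus $\|f_t|_{Z_t}\|\le0.8$, and $\mathbb E[X_t\mid\text{past}]\ge0.36/n$.

If $Z_q$ is good and $\lambda_2(L_n)\le1/T$, then $\mathcal B_t$ holds for all $t<q$. In that case the martingale sum $\sum_{t<q}(\mathbb E[X_t\mid\text{past}]-X_t)$ is at least $0.05$. Its variance is $O(n^{-1/2})$, so this has probability $o(1)$ by Chebyshev's inequality. □

*Proof of Theorem 2.* Here constants may depend on $\Delta$. Every link is far by Proposition 1. Let $R$ be the largest current effective resistance, which never increases. By (1), the selected pair satisfies
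$$R/2\le h:=m_{ij}/n\le R_{ij}\le R.$$

*The links cover the devices.* The potential $v=L^+(e_i-e_j)$ has mean zero and range $R_{ij}$, and it changes by at most 1 along any edge. Following a path from $i$ to $j$ shows that $\|v\|^2=\Omega(R_{ij}^2+R_{ij}^3)$. So the new link lowers $\operatorname{Tr}L^+$ by
$$\|v\|^2/(1+R_{ij})=\Omega(R^2).$$
Since $\operatorname{Tr}L^+\le nR/2$, only $O(n/r)$ steps have $R\in(r/2,r]$. Summing over dyadic values of $r$ gives $R=O(n/x)$ after $x$ links. Every degree is at least $1/R$, and hence is $\Omega(x/n)$.

End the first stage after $C_1n$ links, where $C_1$ is large enough that all degrees are at least $\Delta+3$. At that time at most $n/4$ devices have degree above $\Delta+8C_1$. End the second stage after $Cn$ links in total, where $C$ is large enough that all degrees exceed this number. Then the set $Y$ of devices on second-stage links has $|Y|\ge3n/4$.

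*Each device is the target $j$ only $O(\log n)$ times.* The average degree stays bounded, so $h\ge R/2=\Omega(1)$ throughout. The quantity $L^+_{jj}=n^{-2}\sum_um_{uj}$ is initially at most $n$ and never increases. When $j$ is the target, $L^+_{jj}\le h$, and the link lowers it by
$$\frac{h^2}{1+R_{ij}}\ge\frac{h^2}{1+2h}=\Omega(h).$$
This decrease is both $\Omega(1)$ and a constant fraction of $L^+_{jj}$, so it happens $O(\log n)$ times. Thus the three assumptions hold with $\omega=\Theta(\ell)$ and $N=\Theta(n/\ell^2)$.

*The gap.* Assume that $\lambda=\lambda_2(L_K)\le\ell^{-2}$. Choose an eigenvector for $\lambda$ that is positive on at most $n/2$ devices, and let $\psi$ be its positive part, scaled to unit norm. Then $L_K\psi\le\lambda\psi$ entrywise. This gives $\psi^\top L_K\psi\le\lambda$ and $\psi\le e^{\lambda\tau_0}P^K_{\tau_0}\psi$. By Lemma 3, $\|\psi\|_\infty=O(\ell/\sqrt n)$.

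The mean $\bar\psi$ is at least $1/(n\|\psi\|_\infty)$. The vector $f=\psi-\bar\psi\mathbf 1$ equals $-\bar\psi$ on at least $n/4$ devices of $Y$, so $\|f|_Y\|=\Omega(1/\ell)$. Now (13) gives
$$1/\ell=O\big(a^{-1/2}+a^2\ell^2/s+(\ell+\sqrt s\ln\ell)\sqrt\lambda\big).$$
Take $a$ to be a large constant multiple of $\ell^2$, and then $s$ a large constant multiple of $\ell^7$. We obtain $\lambda=\Omega(\ell^{-9}\ln^{-2}\ell)$, which exceeds $(\ln n)^{-10}$ for large $n$. □

### B. Worst-Case Networks

*Proof of Theorem 3.* Let $\gamma=400/\ln n$. Split $V$ into halves $A$ and $B$, and join every pair across the halves with weight $2\gamma/n$. We show by induction that no link joins the halves. The test vector $\mathbf 1_A-\mathbf 1_B$ then gives $\lambda_2\le2\gamma$.

Suppose that the links so far lie inside the halves, and let $H$ be their Laplacian. By symmetry, let the acting device be $j\in A$. The vector $\pi=\gamma(H+\gamma I)^{-1}e_j$ is the distribution of a walk on the links alone, started at $j$ and stopped at an exponential time of rate $\gamma$. It is supported on $A$. A direct calculation gives $L(\mathbf 1_A-n\pi)=\gamma(\mathbf 1-ne_j)$. By (1),
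$$m_{uj}=\text{const}+\frac{\mathbf 1_A(u)-n\pi(u)}{\gamma}.$$
So any $u\in A$ with $\pi(u)<1/n$ beats every device of $B$.

The stopped walk makes at most $14/\gamma$ jumps on average. Hence it ends outside the ball of radius $70/\gamma$ around $j$ in the link graph with probability at most $1/5$. This ball has at most $15^{70/\gamma}\le\sqrt n$ devices. At most $n/5$ devices of $A$ are full, so at least $n/4$ devices of $A$ are neither full nor in the ball. One of them has $\pi(u)\le0.8/n$. Therefore $j$ chooses a device of $A$. □

*Proof of Theorem 4.* Both parts use the same construction. Partition $V$ into classes $C_0,\dots,C_{m-1}$, and separately into sides $A$ and $B$. Put $w_0=250m$, and $w(u)=250(m+r)$ for $u\in C_r$. Join each device $u$ to an auxiliary hub for its side with weight $w(u)$, and join the two hubs with weight $w_0^2$.

Let $L_s$ be the Schur complement that eliminates the hubs. It preserves effective resistances between devices, also after links are added [13]. Its weighted degrees are below $2w_0$, and $\mathbf 1_A^\top L_s\mathbf 1_A\le w_0^2$.

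At any time, for $i\neq j$,
$$-\frac{56}{w_0^2}\le R_{ij}-\frac1{w(i)}-\frac1{w(j)}\le\frac1{w_0^2}.\tag{14}$$
The upper bound uses the path through the hubs. For the lower bound, $R_{ij}$ is at least $2(v_i-v_j)$ minus the energy of $v$, for every potential $v$. Take $v=e_i/w(i)-e_j/w(j)$, whose energy on the links is at most $28\|v\|^2\le56/w_0^2$.

The values of $1/w$ on consecutive classes differ by more than $62/w_0^2$. By (14), the acting device therefore always chooses from the lowest class that has an eligible device. If both sides have at least $0.3n$ devices and $x$ links join them, the centered indicator of $A$ gives
$$\lambda_2=O\big((w_0^2+x)/n\big).\tag{15}$$

*Part 1.* Take $m=9$ and $|A|=|B|=n/2$. The classes $C_0,\dots,C_7$ have $n/20$ devices each and lie alternately in $A$ and $B$. The class $C_8$ holds the rest. In each sweep, side $A$ acts before side $B$. Number the half-sweeps $r=0,\dots,7$, and let the devices of $C_r$ act first in half-sweep $r$.

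While these devices act, fewer than a tenth of them are full, so each has an eligible partner in $C_r$. By induction, half-sweep $r$ makes all its $n/2$ choices in $C_r$ and fills that class exactly. Thus $x=0$, and (15) gives $\lambda_2=O(1/n)$.

*Part 2.* Take $m=10^p$ classes of size $m^2$, and write each class index with $p$ decimal digits. Put $C_r$ in $A$ if the first digit of $r$ that is at least 4 exists and lies in $\{4,5,6\}$. Put all other classes in $B$. Then $|A|/n=(1-0.4^p)/2\in[0.3,0.5]$.

We claim that the classes act in increasing order, and that in sweep $a\in\{0,1,2,3\}$ the devices of $C_r$ choose from the class with index $\lfloor(am+r)/10\rfloor$. This follows by induction from (14), provided that the two classes offer a permitted pair with $i\ne j$. That is clear when the classes differ. If they coincide, all digits of $r$ equal $a\le3$, so the class has been chosen fewer than $4m^2$ times and more than half of it is not full.

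The new index is obtained from $r$ by prepending the digit $a$ and dropping the last digit. So a link can join the sides only if the first $p-1$ digits of $r$ are all below 4. Hence $x\le4n\cdot0.4^{p-1}$, and (15) gives
$$\lambda_2=O(10^{-p}+0.4^p)=O(n^{-1/8}).\qquad\square$$
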